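# A CONVERSE TO THE FULL OVERLAP THEOREM FOR THE ALIGNMENT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for manifold learning cover the data by patches and obtain global coordinates from the null space of an alignment matrix. Ye, Zha and Li proved that this null space is correct when the patches are fully overlapped. We ask whether any other pattern of overlaps guarantees a correct null space for all data in general position. In every dimension, we show that none does if the covering has at most one constraint to spare, or if it has at most five patches. Both statements remain true when the counting is done after fully overlapped patches have been merged. The first bound is sharp in every dimension. The second is sharp except in dimension one, where the sharp bound is six. For unrestricted coverings, deciding whether the guarantee holds is complete for the universal theory of the reals.

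**1. Introduction.** High-dimensional data often depend on only a few parameters. In manifold learning one observes points $x_v=f(\tau_v)$, $1\le v\le N$, and seeks the parameter vectors $\tau_v\in\mathbb{R}^d$ without knowing $f$. Local Tangent Space Alignment (LTSA) [14] covers the sample by patches, computes coordinates on each patch, and assembles them into a positive semi-definite alignment matrix $\Phi$. With exact local coordinates, the null space of $\Phi$ contains all affine functions of the $\tau_v$. The method succeeds when it contains nothing else.

Ye, Zha and Li [12] proved that this is so if the covering is *fully overlapped*. For points in general position, their recursive condition says that the patches can be merged into one set by repeatedly uniting two sets with at least $d+1$ common points. It can therefore be checked from the index sets, without knowing the $\tau_v$. We call a covering *reliable* if it gives the correct null space for every configuration in general position. Our question is whether a reliable covering has to be fully overlapped.

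Earlier analyses concern a given configuration or a generic one. Zha and Zhang [13] characterized success for a given configuration. Gortler, Gotsman, Liu and Thurston [6] studied it under the name of affine rigidity and related it to scene analysis, where Whiteley [11] had settled the generic case by a count. Dewar, Liwski, Lundqvist and Mohammadi [4] recently developed this generic theory for paving matroids. A covering that succeeds generically may still fail at some configuration in general position, and near that configuration the spectral gap of $\Phi$ is arbitrarily small.

The closest results on such special configurations come from algebraic geometry. Castravet and Tevelev [2] proved that irreducible hypertrees have planar realizations over an algebraically closed field. In our terms this concerns $d=1$ and coverings with no spare constraint. Liwski and Mohammadi [8, Proposition 4.24] constructed complex realizations when no point lies in more than two patches. For distance constraints on a line, Garamvölgyi [5] showed that recovery of every set of distinct points is coNP-complete to decide.

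We determine, in every dimension, how small a reliable covering can be without being fully overlapped. A patch of $k$ points imposes $k-d-1$ linear constraints, and at least $N-d-1$ are needed in all. After all possible merges, such a covering must still have at least two constraints more than this minimum. It must also have at least six patches, or seven if $d=1$. These bounds are attained simultaneously. Below either bound, we show that the absence of full overlap leads to failure at some configuration of integer points in general position.

Section 2 translates failure into the existence of a configuration one dimension higher. Section 3 constructs such configurations and proves the converse theorem. Section 4 establishes sharpness and the complexity of the general problem, and Section 5 discusses what remains open.

NOTATION. We write $n=d+1$, $V=\{1,\dots,N\}$ and $T=[\tau_1,\dots,\tau_N]$, where $d\ge1$. The vector of ones is $e$, and $a_+=\max(a,0)$. We say that $T$ is in *general position* if any $n$ of its columns are affinely independent. A *hyperplane* is a linear subspace of codimension one.

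**2. Reliable Coverings and Their Lifts.** A *covering* is a family $\mathcal I=\{I_1,\dots,I_s\}$ of sets, called patches, whose union is $V$. Let $E_i$ consist of the columns of the $N\times N$ identity matrix indexed by $I_i$. Let $P_i$ be the orthogonal projection with null space $\operatorname{span}([e,(TE_i)^T])$. The alignment matrix is

$$\Phi=\sum_{i=1}^s E_iP_iE_i^T .$$

For $T$ in general position, patches with at most $n$ points contribute nothing to $\Phi$. We assume throughout that $|I_i|\ge n+1$. Since the summands are positive semi-definite, $z\in\operatorname{null}(\Phi)$ if and only if there are affine functions $f_1,\dots,f_s$ with

$$z_v=f_i(\tau_v)\qquad\text{for all } i \text{ and all } v\in I_i. \tag{2.1}$$

**DEFINITION 2.1.** *A covering is* reliable *if $\operatorname{null}(\Phi)=\operatorname{span}([e,T^T])$ for every $T$ in general position.*

**DEFINITION 2.2.** *A* merge *replaces two patches having at least $n$ common indices by their union. A covering is* reduced *if no merge is possible. It is* fully overlapped *if some sequence of merges turns it into $\{V\}$.*

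In general position this agrees with [12, Definition 2.2].

**DEFINITION 2.3.** *The* excess *of a nonempty subfamily $\mathcal J$ of $\mathcal I$ is*

$$\operatorname{ex}(\mathcal J)=\sum_{I\in\mathcal J}(|I|-n)-\Big(\Big|\bigcup_{I\in\mathcal J}I\Big|-n\Big).$$

Let $\mathcal I/\mathcal J$ be the covering in which the members of $\mathcal J$ are replaced by their union. Then

$$\operatorname{ex}(\mathcal I/\mathcal J)=\operatorname{ex}(\mathcal I)-\operatorname{ex}(\mathcal J). \tag{2.2}$$

Since $\operatorname{ex}(\{I,I'\})=|I\cap I'|-n$, a merge never increases the excess. In particular, a fully overlapped covering has nonnegative excess.

**LEMMA 2.4.** *All maximal sequences of merges lead to the same reduced covering. For $T$ in general position, merges do not change $\operatorname{null}(\Phi)$.*

*Proof.* Let $\mathcal C$ and $\mathcal C'$ be two outcomes. Distinct members of $\mathcal C$ share fewer than $n$ indices. By induction, every set formed on the way to $\mathcal C'$ therefore lies in a member of $\mathcal C$. The same holds with the roles exchanged. No member of a reduced covering contains another, so $\mathcal C=\mathcal C'$. The second claim follows from (2.1), because an affine function is determined by its values at $n$ of the points. $\square$

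We call the members of this reduced covering the *clusters* of $\mathcal I$. The case of one cluster is the sufficiency theorem of [12] for points in general position. To prove failure we use the viewpoint of scene analysis [11].

**DEFINITION 2.5.** *A* lift *of $\mathcal I$ is a family $(q_v)_{v\in V}$ spanning $\mathbb{R}^{n+1}$ such that any $n$ of the vectors are linearly independent and the vectors of each patch lie in a hyperplane.*

**LEMMA 2.6.** *A covering is reliable if and only if it has no lift. If it has a rational lift, then $\dim\operatorname{null}(\Phi)\ge d+2$ for some integer matrix $T$ in general position.*

*Proof.* If $T$ is in general position and $z\in\operatorname{null}(\Phi)\setminus\operatorname{span}([e,T^T])$, the rows of $[e,T^T,z]$ form a lift.

Conversely, given a lift, choose $c$ outside all hyperplanes spanned by $n$ of the $q_v$. Then choose a linear form that vanishes at $c$ and at no $q_v$. Take coordinates in which this form is the first coordinate and $c$ is the last unit vector. After scaling each vector, $q_v^T=[1,\tau_v^T,z_v]$. By the choice of $c$, the matrix $T$ is in general position.

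On each patch, both $[e,T^T]$ and $[e,T^T,z]$ have rank $n$, so $z$ satisfies (2.1). The whole matrix $[e,T^T,z]$ has rank $n+1$. For a rational lift all choices can be rational, and we multiply $T$ by a common denominator. $\square$

The *cone* over $\mathcal I$ is obtained by adding one new index $0$ to every patch and raising $d$ by one. It has the same excess as $\mathcal I$, and it is reduced exactly when $\mathcal I$ is.

**LEMMA 2.7.** *A covering has a real, respectively rational, lift if and only if its cone does.*

*Proof.* A lift of the cone gives a lift of $\mathcal I$ in the quotient by $q_0$. Conversely, append a coordinate $t_v$ to each vector of a lift of $\mathcal I$, and let $q_0$ be the new unit vector. The vectors span the larger space, each patch lies in a hyperplane, and any $n+1$ vectors including $q_0$ are independent. Any $n+1$ of the original vectors have rank at least $n$. Their extensions are therefore independent unless the $t_v$ satisfy one nontrivial linear equation. We choose rational $t_v$ avoiding these finitely many equations. $\square$

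The last preliminary result is a form of the zero-pattern criterion for generic MDS codes; see [3, 1]. We include a proof.

**LEMMA 2.8.** *Let $1\le\ell\le m$. For each $v$ in a finite set $Y$, let $\sigma(v)\subset\{1,\dots,m\}$ have fewer than $\ell$ elements. There are vectors $h_1,\dots,h_m$ and $a_v$, $v\in Y$, in $\mathbb{Q}^\ell$ such that:*

1. *any $\ell$ of the $h_j$ are independent;*
2. *$h_j^Ta_v=0$ if and only if $j\in\sigma(v)$;*
3. *$(a_v)_{v\in B}$ is independent for every $B\subset Y$ satisfying*

$$|X|+\Big|\bigcap_{v\in X}\sigma(v)\Big|\le\ell\qquad\text{for all nonempty } X\subset B. \tag{2.3}$$

*Proof.* Consider all choices satisfying the first property and the equations $h_j^Ta_v=0$, $j\in\sigma(v)$. Enlarge $\sigma(v)$ to a set $\sigma'(v)$ of size $\ell$. The numbers $h_j^Ta_v$, $j\in\sigma'(v)\setminus\sigma(v)$, are arbitrary and determine $a_v$ by Cramer's rule. These numbers and the entries of the $h_j$ are thus free parameters, subject only to the nonvanishing of the minors in the first property. Finitely many nonzero rational functions can be made nonzero at a common rational point. Hence it suffices to meet each remaining requirement separately.

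If $j\notin\sigma(v)$, the vectors $h_i$, $i\in\sigma(v)\cup\{j\}$, are independent, so we can arrange $h_j^Ta_v=1$.

If $B$ satisfies (2.3), then $|B|\le\ell$. Take distinct unit vectors for $a_v$, $v\in B$, and zero for the other $a_v$. The equations now prescribe zeros in the matrix $[h_1,\dots,h_m]$, at the positions $\sigma(v)$ of the row belonging to $v\in B$. Within any $\ell$ columns, the rows belonging to a nonempty $X\subset B$ have unrestricted entries in at least $|X|$ columns. All other rows are unrestricted. By Hall's marriage theorem, every maximal minor is a nonzero polynomial in the unrestricted entries. So the first property can be met. $\square$

**3. Necessity of Full Overlap.** We begin with coverings of small excess. We shall lift a minimal set of indices that carries enough constraints, and then add the other indices one at a time. For $Y\subset V$, put

$$\delta(Y)=\sum_{I\in\mathcal I}(|I\cap Y|-n)_+-(|Y|-n).$$

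Call $Y$ *dense* if $|Y|>n$, no patch contains $Y$, and $\delta(Y)\ge0$.

A *partial lift* on $Y$ is a family $(q_v)_{v\in Y}$ in $\mathbb{Q}^{n+1}$ such that any $n$ vectors are independent and any $n+1$ from a common patch are dependent. It is *exact* if all other sets of $n+1$ vectors are independent.

**LEMMA 3.1.** *If $\mathcal I$ is reduced and $Y$ is an inclusion-minimal dense set, there is an exact partial lift on $Y$ that spans $\mathbb{Q}^{n+1}$.*

*Proof.* A set of size $n+1$ lying in no patch has $\delta=-1$. Hence $\ell=|Y|-n-1$ is positive. Moreover, no set $Y\setminus\{v\}$ lies in a patch. Otherwise every other patch would meet $Y$ in at most $n$ indices, and again $\delta(Y)=-1$.

For each patch $I$ with $|I\cap Y|>n$, fix an $n$-element set $B_I\subset I\cap Y$ and form the sets $B_I\cup\{u\}$, $u\in(I\cap Y)\setminus B_I$. List all these sets as $G_1,\dots,G_m$. Then $m=|Y|-n+\delta(Y)>\ell$. Put $\sigma(v)=\{j:v\notin G_j\}$.

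Let $X\subset Y$ be nonempty, and suppose that $Z=Y\setminus X$ has more than $n$ elements and lies in no patch. By minimality, $\delta(Z)\le-1$. Consequently

$$\Big|\bigcap_{v\in X}\sigma(v)\Big|=|\{j:G_j\subset Z\}|\le\sum_{I}(|I\cap Z|-n)_+\le|Z|-n-1=\ell-|X|. \tag{3.1}$$

Taking $X=\{v\}$ shows that Lemma 2.8 applies. Let $A$ be the resulting $\ell\times|Y|$ matrix with columns $a_v$.

Call an $(n+1)$-element set $F\subset Y$ *free* if it lies in no patch. An $n$-element subset of $Y$ lies in at most one patch, and that patch does not contain $Y$. So every such subset extends to a free set. For free $F$, inequality (3.1) holds for all nonempty $X\subset Y\setminus F$. Hence the $\ell$ columns of $A$ outside $F$ are independent.

It follows that $\operatorname{null}(A)$ has dimension $n+1$. Let $Q$ be a rational basis matrix for it, with rows $q_v^T$. A null vector of $A$ that vanishes on a free set $F$ is zero. Thus $(q_v)_{v\in F}$ is independent, and so are any $n$ of the $q_v$.

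Finally, $h_j^TAQ=0$, and $h_j^TA$ has support exactly $G_j$. Therefore $q_u$ lies in the span of $(q_v)_{v\in B_I}$ for every $u\in I\cap Y$. This gives the required dependences. $\square$

For $d=1$ and $\delta(Y)=0$, Lemma 3.1 is a rational version of the realization theorem in [2].

**LEMMA 3.2.** *A covering of excess at most one that is not fully overlapped has a rational lift.*

*Proof.* We use induction on the number of patches. If $\operatorname{ex}(\mathcal I)<0$, then $\operatorname{rank}\Phi<N-n$ for every rational $T$ in general position. A rational null vector outside $\operatorname{span}([e,T^T])$ then gives a lift. Assume therefore that $\operatorname{ex}(\mathcal I)\ge0$.

A lift of $\mathcal I/\mathcal J$ is also a lift of $\mathcal I$. By (2.2) and the induction hypothesis, we may assume that

$$\mathcal I/\mathcal J\ \text{ is fully overlapped whenever }\ |\mathcal J|\ge2\ \text{ and }\ \operatorname{ex}(\mathcal J)\ge0. \tag{3.2}$$

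If two patches could be merged, (3.2) would make $\mathcal I$ fully overlapped. So $\mathcal I$ is reduced. It has at least two patches, and hence $V$ is dense.

For a dense set $Y$, let $\mathcal J_Y$ consist of the patches that meet $Y$ in at least $n$ indices. There are at least two of them, since otherwise $\delta(Y)<0$. Their union has at most $|Y|+\sum_{I\in\mathcal J_Y}|I\setminus Y|$ elements, which gives $\operatorname{ex}(\mathcal J_Y)\ge\delta(Y)$. By (3.2), the covering $\mathcal I/\mathcal J_Y$ is fully overlapped and so has nonnegative excess. Thus

$$0\le\delta(Y)\le\operatorname{ex}(\mathcal J_Y)\le\operatorname{ex}(\mathcal I)\le1. \tag{3.3}$$

If $Y\ne V$, some member of $\mathcal J_Y$ contains an index $v\notin Y$. Otherwise $\mathcal I/\mathcal J_Y$ would be reduced and have at least two members. Let $\mu\ge1$ be the number of members of $\mathcal J_Y$ containing $v$. Then

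$$\delta(Y\cup\{v\})=\delta(Y)+\mu-1,$$

so $Y\cup\{v\}$ is dense. Starting from a minimal dense set, we can reach $V$ by such steps. By (3.3), every step has $\mu=1$, except possibly for a single step with $\mu=2$.

Start with the partial lift of Lemma 3.1. We extend it along these steps, keeping it exact until the exceptional step. At each stage, the vectors of a patch $I\in\mathcal J_Y$ span a hyperplane $H_I$. While the partial lift is exact,

$$u\in Y\ \text{ and }\ q_u\in H_I\quad\Longrightarrow\quad u\in I. \tag{3.4}$$

Indeed, if $u\notin I$, then $u$ together with $n$ indices of $I\cap Y$ lies in no patch, because $\mathcal I$ is reduced.

Let $W$ be the intersection of the $\mu$ hyperplanes $H_I$ with $v\in I$. Choose a rational $q_v\in W$ outside every subspace that is spanned by earlier vectors and does not contain $W$. This gives a partial lift, provided that no $n-1$ earlier vectors span a space containing $W$.

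If $\mu=1$, this holds because $\dim W=n$. Moreover, if $q_v$ depends on $n$ earlier vectors, they span $W=H_I$. So (3.4) shows that exactness is preserved.

If $\mu=2$, the partial lift is still exact. Let $I$ and $I'$ be the two patches. By (3.4), $H_I\ne H_{I'}$, so $\dim W=n-1$. The earlier vectors in $W$ have their indices in $(I\cap I')\setminus\{v\}$. There are at most $n-2$ of them, so no $n-1$ earlier vectors span $W$.

The process ends with a spanning partial lift on $V$, which is a lift. $\square$

The next two lemmas place no restriction on the excess. In both we write $\sigma(v)=\{i:v\in I_i\}$.

**LEMMA 3.3.** *Let $s\ge2$, and suppose that any $j$ patches have at most $n+1-j$ common indices, for $2\le j\le n+1$. Then $\mathcal I$ has a rational lift.*

*Proof.* Apply Lemma 2.8 with $\ell=n+1$ and $m=\max(s,\ell)$, and put $q_v=a_v$. The hypothesis gives $|\sigma(v)|<\ell$, and it gives (2.3) for every $n$-element set $B$. So any $n$ vectors are independent, and those of $I_i$ span $h_i^\perp$. Since $h_1^\perp\neq h_2^\perp$, the vectors span the whole space. $\square$

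**LEMMA 3.4.** *A reduced covering with $2\le s\le5$ has a rational lift. For $d=1$ this also holds when $s=6$.*

*Proof.* We choose pairwise independent normals $h_i\in\mathbb{Q}^{n+1}$ and put $U_v=\operatorname{span}\{h_i:i\in\sigma(v)\}$. It suffices to arrange that every intersection $U$ of some of the $U_v$ with $\dim U\ge2$ satisfies

$$|\{v:U\subset U_v\}|\le n+1-\dim U. \tag{3.5}$$

Indeed, we then have $\dim\sum_{v\in X}U_v^\perp\ge|X|$ whenever $|X|\le n$. Rado's theorem [10] says that a finite family of subspaces has independent representatives if any $j$ of them span a space of dimension at least $j$. Hence generic rational vectors $q_v\in U_v^\perp$ are independent $n$ at a time. They span the whole space as in Lemma 3.3.

In each choice of normals below, $h_i\in U_v$ only if $i\in\sigma(v)$. Consequently, if $U$ has a basis $(h_i)_{i\in J}$, then (3.5) reads

$$\Big|\bigcap_{i\in J}I_i\Big|\le n+1-|J|. \tag{3.6}$$

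This holds for $|J|=2$ because $\mathcal I$ is reduced.

*Case 1: $s\le6$, and any two unequal sets $\sigma(v)$ share at most one element.* Call the distinct sets $\sigma(v)$ of size at least three *blocks*. Three blocks through one element would need seven elements. So each element lies in at most two blocks, and there are at most four blocks.

Represent the blocks by generic lines in the rational projective plane. Put $h_i$ at the crossing of its two lines, at a generic point of its one line, or at a generic point of the plane, as appropriate. Among any three crossings of at most four lines, two lie on one of those lines. Hence three of the $h_i$ are collinear exactly when their indices lie in a block. Regard the $h_i$ as vectors in $\mathbb{Q}^3\subset\mathbb{Q}^{n+1}$. Every $U_v$ has dimension at most two, so (3.6) suffices.

Case 1 covers $d=1$. We continue by induction on $d$, with $n\ge3$ and $s\le5$. By Lemma 2.7 we may assume that no index lies in all patches. If $s<5$, set $I_i=\emptyset$ for $s<i\le5$.

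*Case 2: three patches, say $I_1,I_2,I_3$, have $n-1$ common indices.* Each $\sigma(v)$ then contains all or at most one of $1,2,3$.

Suppose that a second triple of patches has $n-1$ common indices. Up to renumbering, it is $\{1,2,4\}$ or $\{1,4,5\}$. In the first situation, each $\sigma(v)$ equals $\{1,2,3,4\}$ or contains at most one of these four elements. In the second, each $\sigma(v)$ equals one of the two triples or meets each in at most one element. Case 1 applies in both situations.

If there is no second triple, take $h_1,h_2,h_4,h_5$ independent and $h_3=h_1+h_2$. Each $U_v$ is the direct sum of one of

$$0,\quad \operatorname{span}(h_1),\quad \operatorname{span}(h_2),\quad \operatorname{span}(h_3),\quad \operatorname{span}(h_1,h_2)$$

and the span of a subset of $\{h_4,h_5\}$. Intersections have the same form, and their dimension is at most three. Inequality (3.6) holds for every triple except the dependent triple $\{1,2,3\}$, as required.

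*Case 3: Case 2 does not occur, but four patches, say $I_1,\dots,I_4$, have $n-2$ common indices.* Each $\sigma(v)$ then equals $\{1,2,3,4\}$ or contains at most two of these elements. Take $h_1,h_2,h_3,h_5$ independent and $h_4=h_1+h_2+h_3$. Every $U_v$ has dimension at most three, and (3.6) handles the intersections spanned by normals. The only other intersections of dimension at least two have the form

$$U=\operatorname{span}(h_i,h_j,h_5)\cap\operatorname{span}(h_k,h_l,h_5),\qquad\{i,j,k,l\}=\{1,2,3,4\}.$$

This two-dimensional space lies in $U_v$ only if $\sigma(v)$ is $\{i,j,5\}$ or $\{k,l,5\}$. Each of $I_i\cap I_j$ and $I_k\cap I_l$ already contains $n-2$ indices outside $I_5$, so each possibility occurs at most once. The left side of (3.5) is therefore at most $2\le n-1$.

In the remaining case, any three patches share at most $n-2$ indices, any four at most $n-3$, and all five none. Then Lemma 3.3 applies. $\square$

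**THEOREM 3.5.** *Let $C_1,\dots,C_t$ be the clusters of a covering $\mathcal I$. Suppose that at least one of the following holds:*

(a) $\sum_{i=1}^t(|C_i|-d-1)\le N-d$;

(b) *$t\le5$, or $d=1$ and $t\le6$;*

(c) *any $j$ clusters have at most $d+2-j$ common indices, for $3\le j\le d+2$.*

*Then $\mathcal I$ is reliable if and only if it is fully overlapped. If it is not fully overlapped, there is an integer matrix $T$ in general position with $\dim\operatorname{null}(\Phi)\ge d+2$.*

*Proof.* By Lemma 2.4 we may replace $\mathcal I$ by its clusters. If $t=1$, the covering is fully overlapped, and it is reliable by (2.1). If $t\ge2$, it has a rational lift by Lemma 3.2, 3.4 or 3.3, respectively. Now apply Lemma 2.6. $\square$

REMARK 3.1. Condition (a) says that the clusters have excess at most one. The original covering may have arbitrarily many patches and arbitrarily large excess. Condition (c) includes the case in which no index lies in three clusters, treated over $\mathbb{C}$ in [8].

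EXAMPLE 1. The truncated pyramid of scene analysis shows what the generic theory misses. Take $d=2$ and the patches $\{1,2,3,4\}$, $\{3,4,5,6\}$, $\{1,2,5,6\}$. In (2.1), the differences $f_1-f_2$, $f_2-f_3$, $f_3-f_1$ vanish on three lines and sum to zero. For generic $T$ they are therefore all zero, and alignment succeeds. However,

$$T=\begin{bmatrix}1&2&0&0&-1&-2\\0&0&1&2&-1&-2\end{bmatrix}$$

is in general position. The functions $x+y-1$, $y-2x-1$, $x-2y-1$ give it the extra null vector $[0,1,0,1,0,1]^T$. By continuity, the fourth smallest eigenvalue of $\Phi$ tends to zero as generic data approach $T$, although no patch degenerates.

**4. Reliability without Full Overlap.** Two coverings show that the bounds of Theorem 3.5 are best possible.

EXAMPLE 2. Let $d=1$, and take the seven lines of the Fano plane as patches on its seven points. This covering is reduced and has excess $7-5=2$. A lift would give seven distinct, noncollinear points of the real projective plane with a third point on every connecting line. The Sylvester–Gallai theorem excludes this, so the covering is reliable.

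EXAMPLE 3. This construction builds on the incidence argument behind the Vámos matroid; see [9]. Let $d\ge2$. Take disjoint sets $A,B,D$ of size $d$ and $C$ of size $d-1$, and three further indices $c,x,y$. Put

$$\begin{aligned}
I_1&=A\cup B, & I_2&=A\cup C\cup\{c,x\}, & I_3&=B\cup C\cup\{c,y\},\\
I_4&=A\cup D\cup\{y\}, & I_5&=B\cup D, & I_6&=C\cup D\cup\{x\}.
\end{aligned}$$

This covering is reduced and has excess $3d-4$. No index lies in more than three patches.

To prove reliability, let $T$ be in general position and let $z$ satisfy (2.1). After subtracting an affine function, $f_1=0$. Let $\alpha$ and $\beta$ be nonzero affine functions vanishing on the points of $A$ and $B$, respectively. They are independent, and each vanishes at no other data point. We have

$$f_2=a\alpha,\qquad f_4=a'\alpha,\qquad f_3=b\beta,\qquad f_5=b'\beta.$$

Compare values at $c$, at $y$ and at an index in $D$. This shows that $a,b,a',b'$ are all zero or all nonzero. In the first case $z=0$, since $I_1,\dots,I_5$ cover $V$.

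Suppose that all four are nonzero. Both $f_6-f_4$ and the nonzero function $f_4-f_5$ vanish on $D$. The former is thus a multiple of the latter, and $f_6\in\operatorname{span}(\alpha,\beta)$. Now $f_2-f_6$ and the nonzero function $f_2-f_3$ lie in this two-dimensional space. Both vanish at a point of $C$, where $\alpha$ does not. Hence $f_2-f_6$ is a multiple of $f_2-f_3$.

It follows that $f_2-f_6$ vanishes on the $d+1$ points of $C\cup\{c,x\}$, so $f_2=f_6$. Then $f_2-f_4$ vanishes on $A\cup D$, so $f_2=f_4$. Finally, $f_2-f_3$ vanishes on $C\cup\{c,y\}$, which contradicts $f_2\ne f_3$.

**THEOREM 4.1.** *Among reliable coverings that are not fully overlapped, the least excess of the clusters is two for every $d\ge1$. The least number of clusters is seven for $d=1$ and six for every $d\ge2$. For each $d$, one covering attains both minima. Moreover, $d+2-j$ cannot be replaced by $d+3-j$ in Theorem 3.5(c).*

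*Proof.* The lower bounds are Theorem 3.5. They are attained by Example 2 for $d=1$ and by Example 3 for $d=2$. For larger $d$, take repeated cones over the latter covering and use Lemmas 2.6 and 2.7. In Examples 2 and 3 themselves, any three patches share at most $d$ indices and any four share none. This proves the last assertion. $\square$

Full overlap can be tested in polynomial time. We finally show that no such test captures reliability in general, unless $\mathrm{P}=\mathrm{NP}$. The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP, and $\forall\mathbb{R}$ is the class of complements. We use the theorem of Kim, de Mesmay and Miltzow [7] that deciding whether an explicitly listed matroid of rank three is representable over $\mathbb{R}$ is $\exists\mathbb{R}$-complete.

**THEOREM 4.2.** *For every fixed $d\ge1$, deciding whether a covering is reliable is $\forall\mathbb{R}$-complete, even if all patches have $d+2$ elements.*

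*Proof.* For fixed $d$, the existence of a lift is an existential sentence of polynomial length. This gives membership. By Lemma 2.7 it suffices to prove hardness for $d=1$.

Let $M$ be a matroid of rank three. We may assume that it is simple and has at least four elements. Take every dependent triple as a patch. For each ordered basis $(a,b,c)$ and each element $w$ on neither of the lines $ab$, $ac$ of $M$, introduce two new indices $x,y$ and the patches

$$\{a,b,x\},\qquad\{a,c,y\},\qquad\{x,y,w\}.$$

Every element $a$ of $M$ lies in a patch, as one sees by extending it to a basis and considering a fourth element. We obtain a covering of polynomial size. We claim that it has a lift exactly when $M$ is representable over $\mathbb{R}$.

Suppose that $M$ is represented in the real projective plane. For each new pair $x,y$ in turn, draw a line through $w$ that avoids all other points placed so far. Put $x$ and $y$ at its intersections with $ab$ and $ac$. All points are distinct, so this is a lift.

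Conversely, take a lift, and suppose that it places a basis $a,b,c$ of $M$ on a line $L$. The elements of the lines $ab$ and $ac$ of $M$ then lie on $L$. For any other element $w$, the corresponding $x$ and $y$ are distinct points of $L$, so $w$ lies on $L$ too. Every new point is collinear with two elements of $M$ and therefore also lies on $L$. This contradicts the spanning property. Thus the lift preserves both the bases and the dependent triples of $M$, and it represents $M$. $\square$

**5. Concluding Remarks.** For coverings whose clusters have excess at most one, or number at most five, full overlap is the exact condition for alignment to succeed on all data in general position. We have located the first exceptions in every dimension and shown that the unrestricted problem is as hard as the universal theory of the reals.

Our results concern guarantees that depend only on the index sets. The failing configurations need not have the given patches as their nearest neighborhoods. It remains open which coverings are reliable when $T$ is also required to reproduce the observed neighborhoods. It would also be interesting to know whether reliability can be decided in polynomial time for each fixed excess greater than one.
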